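# Learning and the Common Prior in Games with Private Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning is the usual defense of the common prior assumption. In games, the assumption concerns what players believe about each other's private information, and here experience seems to work against it. Priors that differ slightly about how private signals are correlated become mutually singular as signals accumulate, and no player can find this out. We determine when such differences affect equilibrium behavior. Finitely many individuals observe overlapping sets of sources, whose finite-valued signals are i.i.d. given an unknown joint distribution. We prove three main results. (1) If two joint distributions are bounded away from zero, give every observer the same marginal, and differ by $\varepsilon$, then expected payoffs in a game with $N$ terminal nodes differ by $O(\varepsilon\log N)$. This holds for all strategies and any number of signals. (2) Suppose priors agree on which long-run frequencies each individual may see and put little mass near the boundary of the simplex, and let payoffs depend on the state and on those frequencies. Then long-run equilibria of all finite games are approximate common-prior equilibria if and only if limiting beliefs are close. Closeness is required in total variation for the state and the frequencies, but only in the weak sense for the dependence among sources. With public signals this is the asymptotic agreement studied by Acemoglu, Chernozhukov and Yildiz. (3) Suppose each observer has a separate source, the marginals are agreed, and individuals have vanishing doubts about a joint distribution that may contain zeros. Then the common prior is robust to these doubts exactly when the signals satisfy no additive "checksum."

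**Keywords:** Bayesian learning, common prior, private information, approximate certainty, communication complexity.

**JEL Classification:** C11, C72, D82, D83.

## 1 Introduction

Applied game theory nearly always gives the players a common prior. The assumption separates correlated equilibrium from rationalizability (Aumann, 1987; Brandenburger and Dekel, 1987), and it underlies the no-trade theorems (Milgrom and Stokey, 1982). Its standard defense is that people with long experience of one environment come to agree about it (Savage, 1954; Blackwell and Dubins, 1962). Acemoglu, Chernozhukov and Yildiz (2006, 2016), henceforth ACY, found a gap in this defense. When individuals are unsure how to read a public signal, tiny differences in priors can leave large differences in limiting beliefs.

The question behind their work is whether play after learning resembles play under a common prior. With public signals, this comes down to comparing posteriors about the state. With private signals there is a further difficulty.

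Consider two traders, each following her own news source. Both know that each source reports good news half of the time. One believes that the reports coincide on 60 percent of days, and the other believes 61 percent. Neither will ever see evidence against her view. Yet after enough days, each is nearly sure of a set of joint histories that the other considers nearly impossible. In total variation, experience has carried them from almost common priors to maximal disagreement. Their strategies may depend on these histories in any way, so it is not clear that any implication of the common prior survives.

In this paper we show which differences in priors can be turned into differences in behavior. There are finitely many sources with finite-valued signals, and each individual sees some of them. Nature may see further sources, which affect payoffs. Signals are i.i.d. given an unknown joint distribution. After $n$ periods the individuals play a finite game. We ask whether each equilibrium is an approximate equilibrium when any one individual's prior is declared to be common. Our results are as follows.

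1. **Differences about dependence are not amplified.** Take two joint distributions, bounded away from zero, under which each individual and Nature see the same frequencies. If they differ by $\varepsilon$, expected payoffs in a game with $N$ terminal nodes differ by $O(\varepsilon\log N)$, whatever the strategies. The bound does not depend on $n$, and it holds for every pattern of overlap (Theorem 1).

2. **Limiting beliefs give an exact criterion.** Assume that priors agree on null sets of each individual's frequencies and put little mass near the boundary. Learning then justifies a common prior if and only if the following holds: given any individual's long-run frequencies, all priors nearly agree in total variation about the state and the others' frequencies, and nearly agree *weakly* about the dependence among sources (Theorem 2 and Corollary 1). Necessity uses games whose payoffs may depend on the frequencies. When each source is either fully public or fully private, we also give the exact criterion for games whose payoffs do not (Theorem 3).

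3. **Doubts about what is possible matter exactly when there is a checksum.** Give each party a separate source with an agreed marginal. Let individuals be almost certain of a joint distribution under which some signal profiles are impossible. The common prior is robust to all such vanishing doubts if and only if the possible profiles satisfy no nontrivial additive relation modulo an integer (Theorem 4).

ACY's fragility works through long-run frequencies. A small discrepancy in a frequency is eventually detected by someone, who can then act on it. The first two results show that, when all signal profiles are possible, this is the only mechanism. The rest of the history cannot amplify a small disagreement in a game of fixed size.

The reason is computational. Suppose an expected payoff could vary sharply with a parameter that no single party can estimate. The players could then use the game to compute, with very little communication, a function known to require a great deal of it.

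Our work is related to several literatures. The Blackwell–Dubins theorem needs absolute continuity, which fails for the two traders. Continuity theorems for equilibrium payoffs, such as Kajii and Morris (1998), need priors that are close on all events. Cripps, Ely, Mailath and Samuelson (2008) study private signals with a commonly known distribution in each state. Liang (2020) studies heterogeneous inference from public data.

The closest mathematical results concern two parties. Hadar, Liu, Polyanskiy and Shayevitz (2019) and Girish, Sinha, Tal and Wu (2023) bound how well two parties can detect a correlation with limited communication. For uniform binary signals, their results give Theorem 1 with the sharper factor $\sqrt{\log N}$. Overlapping views lead to the "number on the forehead" model, where Ada, Chattopadhyay, Fawzi and Nguyen (2015) prove lower bounds for related composed functions. We know of no earlier statement of the Lipschitz bound for general views. Our proof combines the discrepancy bound of Babai, Nisan and Szegedy (1992) with a device that Helson, Kahane, Katznelson and Rudin (1959) used to show that only analytic functions operate on Fourier transforms. The checksums of Theorem 4 are the Abelian embeddings studied by Bhangale, Khot, Liu and Minzer (2024), and the positive half of that theorem relies on their main result.

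Section 2 presents the model and the main results. Section 3 treats payoffs that do not depend on frequencies, and distributions with zeros. Section 4 gives two applications, and Section 5 concludes.

## 2 The Model with Overlapping Sources

### 2.1 Environment

There is a finite set $J$ of sources. Source $h$ produces signals in a finite set $X_h$, and $X=\prod_{h\in J}X_h$. The *parties* are the individuals $1,\dots,k$, with $k\ge2$, and Nature, indexed by $0$. Party $l$ sees the sources in its *view* $V_l\subseteq J$, and every source lies in some view. A source seen only by Nature records facts that no individual observes.

There is a state $\theta$ in a finite set $\Theta$ and an unknown distribution $p\in\Delta(X)$. Given $(\theta,p)$, the signals $s_1,s_2,\dots$ are i.i.d. with distribution $p$. Individual $i$ has a prior $\mu^i$ on $\Theta\times\Delta(X)$, which induces a probability $\mathbb P^i$ and an expectation $\mathbb E^i$. We write $s_l^n$ for what party $l$ sees in the first $n$ periods.

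Let $\rho_l$ be the marginal of $p$ on $V_l$, and let $\rho=\rho(p)=(\rho_0,\dots,\rho_k)$. By the law of large numbers, $\rho_l$ is the long-run frequency of what party $l$ sees. We write $\|\cdot\|$ for total variation distance and set
$$B_\eta=\{p:\min_x p(x)<\eta\}.$$
The letter $K$ denotes a constant that depends only on the sets $X_h$ and may change between occurrences.

**Assumption 1** *Each $\mu^i$ is concentrated on strictly positive $p$. For each individual $j$, the distributions of $\rho_j$ under $\mu^1,\dots,\mu^k$ are mutually absolutely continuous.*

Priors with positive densities, as in ACY, satisfy this assumption. So do the priors of the two traders above.

After $n$ periods the individuals play an extensive-form game with at most $N$ terminal nodes and payoffs in $[0,1]$. Individual $j$'s mixed strategy may depend on $s_j^n$ in any way. The probabilities of Nature's moves may be any Borel function of $(\theta,\rho,s_0^n)$; this is how the state and the unobserved facts enter payoffs. Conversations and auctions with finitely many messages are included.

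An *equilibrium* is a profile in which each $j$ maximizes her expected payoff under $\mathbb P^j$. Every history has positive probability, so she then also optimizes after each $s_j^n$.

**Definition 1** *The* inconsistency $\Delta_{N,n}$ *is the supremum of the gain that individual $j$ could obtain by deviating, when expectations are taken under $\mathbb P^i$. The supremum is over all games with at most $N$ terminal nodes played after $n$ periods, all their equilibria, and all $i,j$.*

Thus $\Delta_{N,n}\le\varepsilon$ means that, whichever prior is declared common, every equilibrium is an ex ante $\varepsilon$-equilibrium of the resulting common-prior game. As in ACY, outcomes are evaluated under the individuals' own priors.

The probability of reaching a terminal node is a product with one factor for each party. Hence, given $(\theta,\rho)$ and the signals, every expected payoff is a function of the following kind.

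**Definition 2** *An* $N$-test *is a function with values in $[0,1]$ of the form*
$$H=\sum_{z=1}^N f_0^z(\theta,\rho,s_0^n)\prod_{j=1}^k f_j^z(s_j^n),$$
*where all factors are Borel with values in $[0,1]$. For priors $\mu,\nu$, let $D_N(\mu,\nu)$ be the supremum of $|\mathbb E^\mu H-\mathbb E^\nu H|$ over all $n$ and all $N$-tests.*

### 2.2 Differences That Experience Does Not Amplify

Write $\mathbb E_p$ for the expectation when signals are i.i.d. with distribution $p$.

**Theorem 1** *Let $\eta>0$, and suppose that $p,p'\notin B_\eta$ and $\rho(p)=\rho(p')$. Then, for every $n$, every $\theta$ and every $N$-test $H$,*
$$|\mathbb E_pH-\mathbb E_{p'}H|\le \frac K\eta\,\log(2N)\,\|p-p'\|.$$

The point is that $n$ does not appear. Someone who saw every source could distinguish $p$ from $p'$ almost perfectly once $n$ is large relative to $\|p-p'\|^{-2}$. The parties together hold all of this evidence, but they cannot use it in a small game.

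The core of the proof is a special case with $r\ge1$ binary sources, in which each party misses one source and only the parity of all of them is biased. For $\tau\in[-1,1]$, let
$$Q_\tau(y)=2^{-r}(1+\tau y_1\cdots y_r),\qquad y\in\{-1,1\}^r.$$

**Lemma 1** *Let $H:(\{-1,1\}^r)^n\to[0,1]$ be a sum of at most $N$ products $g_1\cdots g_r$. Suppose each $g_h$ has values in $[0,1]$ and does not depend on the $h$th coordinate in any period. Then $G(\tau)=\mathbb E_{Q_\tau}H$ satisfies*
$$|G'(0)|\le C\,4^r(r+\log N)$$
*for an absolute constant $C$.*

**Proof.** *Step 1: a function that is hard to compute.* Fix $M\ge1$ and let $U=\{0,1\}^M$. For $u=(u_1,\dots,u_r)\in U^r$, put
$$I(u)=\sum_{v=1}^M\prod_{h=1}^r u_{h,v}.$$
Let $u$ be uniform, and let $a_h:U^r\to[-1,1]$ be functions such that $a_h$ does not depend on $u_h$. Apply the Cauchy–Schwarz inequality $r$ times, at the $h$th step removing all copies of $a_h$ and duplicating $u_h$. With $u^0,u^1$ independent and uniform, this gives
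$$\Big|\mathbb E\,(-1)^{I}\prod_h a_h\Big|^{2^r}\le \mathbb E\prod_{\omega\in\{0,1\}^r}(-1)^{I(u_1^{\omega_1},\dots,u_r^{\omega_r})}.$$
The exponent on the right sums to $\sum_v\prod_h(u^0_{h,v}+u^1_{h,v})$, so the right side equals $(1-2^{1-r})^M$. Hence
$$\Big|\mathbb E\,(-1)^I\prod_h a_h\Big|\le \exp(-2M/4^r).\tag{1}$$
This is the bound of Babai, Nisan and Szegedy (1992).

*Step 2: simulating the signals.* Let $\mathcal A$ be the convex hull of the functions $\prod_h\chi_h(u_h)$ on $U^r$, where $\chi_h:U\to\{-1,1\}$. This set is compact and symmetric, contains the constant $1$, and is closed under multiplication. By randomized rounding it contains every product $\prod_h b_h(u_h)$ with $|b_h|\le1$. In particular, $I/M\in\mathcal A$.

Fix $\psi\in\mathcal A$ and write $\psi(u)=\mathbb E\prod_h\chi_h(u_h)$ for a random tuple $\chi$. In each period, independently, draw $\chi$, draw $\xi$ uniformly from $\{\xi\in\{-1,1\}^r:\prod_h\xi_h=1\}$, and set $y_h=\xi_h\chi_h(u_h)$.

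For each fixed $u$, these signals are i.i.d. with distribution $Q_{\psi(u)}$. For each fixed outcome of the draws, the factor $g_h$ is a function of $u$ that does not depend on $u_h$. Applying (1) to each of the $N$ products and averaging over the draws, we obtain
$$\big|\mathbb E_u\,(-1)^{I(u)}G(\psi(u))\big|\le N\exp(-2M/4^r)\qquad\text{for all }\psi\in\mathcal A.\tag{2}$$

*Step 3: high frequencies are absent.* Define $\Phi(t)=G(e^{-1}\sin t)$. This is a trigonometric polynomial with values in $[0,1]$. Let $c_\lambda$ be its Fourier coefficients.

Fix an integer $\lambda\ge4$, take $M=\lfloor\lambda/\pi\rfloor$, and put $\varphi=\pi I/\lambda$. Then $\varphi\in\mathcal A$, because $\pi M/\lambda\le1$. The Taylor coefficients of $\varphi\mapsto\sin(t+\varphi)$ have absolute sum at most $e$. Therefore $e^{-1}\sin(t+\varphi)\in\mathcal A$ for every $t$. Moreover,
$$\frac1{2\pi}\int_0^{2\pi}\Phi(t+\varphi(u))\,e^{-\mathrm i\lambda t}\,dt=c_\lambda e^{\mathrm i\lambda\varphi(u)}=c_\lambda(-1)^{I(u)}.$$
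Multiply by $(-1)^{I(u)}$, average over $u$, and apply (2) for each $t$. With $\gamma=2/(\pi4^r)$, the result is
$$|c_{-\lambda}|=|c_\lambda|\le N\exp(-2\lfloor\lambda/\pi\rfloor/4^r)\le 2Ne^{-\gamma\lambda}.$$

*Step 4: the derivative.* Let $R=\lceil(2/\gamma)\log(8N/\gamma^2)\rceil$. Since $\lambda e^{-\gamma\lambda/2}\le1/\gamma$,
$$\sum_{|\lambda|>R}|\lambda||c_\lambda|\le 8N\gamma^{-2}e^{-\gamma R/2}\le1.$$
So the part of $\Phi$ with frequencies above $R$, and the derivative of that part, are both bounded by $1$. The remainder has degree at most $R$ and is bounded by $2$. By Bernstein's inequality its derivative is bounded by $2R$. Thus $|G'(0)|=e|\Phi'(0)|\le e(2R+1)$, which proves the lemma. ■

**Proof of Theorem 1.** Hold the arguments $(\theta,\rho)$ of $H$ fixed, and let $F(q)=\mathbb E_qH$, a polynomial in $q$. Choose a reference signal $o_h\in X_h$ for each source. For $x\in X$, let $S(x)=\{h:x_h\ne o_h\}$ and define the signed measure
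$$e_x=\bigotimes_{h\in S(x)}(\delta_{x_h}-\delta_{o_h})\otimes\bigotimes_{h\notin S(x)}\delta_{o_h}.$$
These measures form a basis of $\mathbb R^X$. The coefficient of $e_x$ in $p'-p$ is
$$(p'-p)\{y:y_h=x_h\text{ for all }h\in S(x)\}.$$
This coefficient is at most $\|p-p'\|$ in absolute value, and it vanishes if $S(x)$ lies in some view. It therefore suffices to bound the derivative of $F$ in the direction $e_x$, at any $q\notin B_\eta$, when $S=S(x)$ lies in no view.

Let $r=|S|$. Map $y\in\{-1,1\}^S$ to the profile $\iota(y)$ whose $h$th entry is $x_h$ if $h\in S$ and $y_h=1$, and $o_h$ otherwise. The image of $Q_\tau-Q_0$ under $\iota$ is $\tau2^{-r}e_x$. Since $q\notin B_\eta$, there is a distribution $q'$ such that, for all small $|t|$,
$$q+te_x=(1-\eta)q'+\eta\,\iota(Q_{2^rt/\eta}).$$
Condition on the set of periods drawn from $q'$ and on the signals in those periods. In the other periods, each party misses at least one source in $S$. Assign each party to one such source, and multiply together the factors of parties assigned to the same source. Then $H$ has the form required by Lemma 1.

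The derivative is therefore at most $C8^r(r+\log N)/\eta$ in absolute value. Summing over $x$ and integrating along the segment from $p$ to $p'$ completes the proof. ■

**Remark 1** Some dependence on $N$ is unavoidable. By announcing their first $T$ signals, the parties can detect differences of order $T^{-1/2}$, with $\log N$ of order $T$.

The factor $K/\eta$ also cannot be replaced by a polynomial in the number of sources, as a protocol of Grolmusz (1994) shows. Let each of $r$ individuals see all but one of $r$ binary sources. Unless $y=(1,\dots,1)$, we have $\prod_h(1+y_h)=0$, so the parity of $y$ is minus the sum of the products over proper subsets. Each such product is seen by someone. Over $\lfloor2^r/200\rfloor$ periods, the individuals can therefore compute the sum of the parities with probability at least $0.99$ by announcing $O(r^2)$ bits. This detects a bias $\tau$ of order $2^{-r/2}$.

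### 2.3 Learning and the Common Prior

We now return to uncertain $p$. A *bet* is a Borel function $g(\theta,\rho,q)$ with values in $[0,1]$ that is 1-Lipschitz in $q\in\Delta(X)$. It pays $g(\theta,\rho(p),p)$. A bet may depend discontinuously on the state and the frequencies, but only continuously on the rest of $p$. Let
$$d(\mu,\nu)=\sup_g|\mathbb E^\mu g-\mathbb E^\nu g|.$$

Individual $j$'s posterior about $(\theta,p)$ converges to $\mu^j(\cdot\mid\rho_j)$. Define the *limiting disagreement* by
$$\delta=\max_{i,j}\ \sup_g\ \mathbb E^i\Big|\,\mathbb E^i[g\mid\rho_j]-\mathbb E^j[g\mid\rho_j]\,\Big|.$$
This compares $j$'s limiting beliefs with those that $i$ would hold in her place. If every individual sees every source, $\delta$ is the largest expected distance between two limiting posteriors about $\theta$. In that case $\delta=0$ is ACY's asymptotic agreement.

**Theorem 2** *Suppose Assumption 1 holds.*

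1. *For every $N$ and $\eta>0$,*
$$\limsup_{n\to\infty}\Delta_{N,n}\le\frac K\eta\log(2N)\,\delta+4\max_i\mu^i(B_\eta).$$
*If all priors give the same distribution to each individual's $\rho_j$, the bound holds for every $n$.*

2. *For each $\delta_0>0$ there is $c>0$, depending only on $\delta_0$ and $|X|$, with the following property. If $\delta>\delta_0$ and $N\ge2^{k+2}$, then $\Delta_{N,n}\ge c$ for all large $n$. Moreover, for each such $n$ there is a simultaneous-move game with an equilibrium whose outcome, as expected by some individual, is at distance at least $c/2$ from every equilibrium outcome of that game under any common prior and any information structure.*

The last statement shows that the failure does not come from choosing the wrong prior as the common one. No common prior explains the behavior.

The proof of Part 1 uses an extension of Theorem 1 to priors.

**Lemma 2** *For all priors $\mu,\nu$ and all $\eta>0$,*
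$$D_N(\mu,\nu)\le \frac K\eta\log(2N)\,d(\mu,\nu)+2\mu(B_\eta).$$

**Proof.** Fix an $N$-test $H$ and let $F(\theta,\rho,q)=\mathbb E_qH(\theta,\rho,\cdot)$. Let $\Lambda\ge1$ be the Lipschitz constant in Theorem 1. Define
$$\tilde F(\theta,\rho,q)=\min\Big\{1,\ \min_{p\notin B_\eta,\ \rho(p)=\rho}\big[F(\theta,\rho,p)+\Lambda\|p-q\|\big]\Big\},$$
with value $1$ if the constraint set is empty. This function is Borel by the measurable maximum theorem, and $\tilde F/\Lambda$ is a bet. By Theorem 1, $\tilde F$ and $F$ agree at $(\theta,\rho(p),p)$ whenever $p\notin B_\eta$. Hence
$$|\mathbb E^\mu H-\mathbb E^\nu H|\le\Lambda d(\mu,\nu)+\mu(B_\eta)+\nu(B_\eta).$$
We may assume $\eta\le1$. The bet $\min\{\eta,(2\eta-\min_xq(x))_+\}$ shows that
$$\nu(B_\eta)\le\mu(B_{2\eta})+d(\mu,\nu)/\eta.\tag{3}$$
Combine the two inequalities and replace $\eta$ by $\eta/2$. ■

**Proof of Theorem 2.** Fix $i$ and $j$. Let $L(\rho_j)$ be the density of the distribution of $\rho_j$ under $\mu^i$ with respect to its distribution under $\mu^j$. Define $\mu^{ij}=L\cdot\mu^j$, with expectation $\mathbb E^{ij}$. This prior has $i$'s distribution of $\rho_j$ and $j$'s beliefs conditional on $\rho_j$. A bet may be replaced by $1-g$ on any set of values of $\rho_j$, so
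$$\delta=\max_{i,j}d(\mu^i,\mu^{ij}).$$

Let $L_n=\mathbb E^j[L\mid s_j^n]$. The distribution of $s_j^n$ given $\rho_j$ is the same under every prior, so $L_n$ is the likelihood ratio of $s_j^n$ under $\mathbb P^i$ and $\mathbb P^j$. Since $\rho_j$ is a function of $j$'s infinite history, martingale convergence gives $\mathbb E^j|L-L_n|\to0$.

**(Proof of Part 1)** Let $H$ be $j$'s payoff in an equilibrium, and let $H'$ be her payoff from a deviation. Both are $N$-tests. She optimizes after each history, so $\mathbb E^j[L_n(H'-H)]\le0$. Therefore
$$\mathbb E^i[H'-H]\le 2D_N(\mu^i,\mu^{ij})+\mathbb E^j|L-L_n|.\tag{4}$$
Lemma 2 gives the bound. If the priors agree on the distribution of $\rho_j$, then $L=L_n=1$ and the last term is zero.

**(Proof of Part 2)** Choose $i$, $j$ and a bet $g$ with $|\mathbb E^ig-\mathbb E^{ij}g|>\delta_0$. Let $T=\lceil4|X|/\delta_0^2\rceil$, and let $\hat p(x)$ be the empirical distribution of a sequence $x\in X^T$. For every $p$,
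$$\mathbb E_p\|\hat p(s_1,\dots,s_T)-p\|\le\tfrac12\sqrt{|X|/T}\le\delta_0/4.$$
Replacing the last argument of $g$ by this empirical distribution leaves a difference greater than $\delta_0/2$. Hence, for some $x^*\in X^T$, the function
$$H=g(\theta,\rho,\hat p(x^*))\,\mathbf 1\{(s_1,\dots,s_T)=x^*\}$$
satisfies $|\mathbb E^iH-\mathbb E^{ij}H|>\kappa$, where $\kappa=\delta_0/(2|X|^T)$.

Consider the following game, with a parameter $\beta\in[0,1]$. Each party other than $j$ says yes or no, and the individuals among them have constant payoffs. Individual $j$ either accepts or declines, and she also raises or lowers a flag that has no effect on payoffs. Declining pays $\beta$. Accepting pays $1$ if all other parties say yes, and $0$ otherwise. There are $2^{k+2}$ terminal nodes.

Let each individual other than $j$ say yes exactly when her first $T$ observations match $x^*$. Nature says yes with probability $g(\theta,\rho,\hat p(x^*))$ if its observations match, and says no otherwise. Let $Z$ be the resulting probability that all say yes. Every source is in some view, so $H=Z\mathbf 1_E$, where $E$ is the event that $j$'s observations match.

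For $n\ge T$, put $a=\mathbb E^i[Z\mid s_j^n]$ and $b=\mathbb E^j[Z\mid s_j^n]$. Then
$$\mathbb E^i|a-b|\ge|\mathbb E^i[\mathbf 1_E(a-b)]|=|\mathbb E^iH-\mathbb E^j[L_nH]|,\tag{5}$$
and the right side exceeds $\kappa$ for all large $n$.

Let $j$ accept if and only if $b>\beta$, and raise the flag if and only if $a>\beta$. This is an equilibrium. Under $\mathbb P^i$, the deviation "accept exactly when the flag is raised" gains
$$\mathbb E^i\big[(a-\beta)(\mathbf 1\{a>\beta\}-\mathbf 1\{b>\beta\})\big].$$
The integral of this gain over $\beta\in[0,1]$ is $\frac12\mathbb E^i(a-b)^2$, which exceeds $\kappa^2/2$. So for some $\beta$ the gain is at least $c=\kappa^2/2$.

This deviation depends only on $j$'s own action. Its expected gain is thus nonpositive in every equilibrium outcome under a common prior, whatever the information structure. The realized gain lies in $[-1,1]$, so the two outcome distributions are at distance at least $c/2$. ■

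### 2.4 Approximate Certainty

Following ACY, consider a sequence of prior profiles indexed by $m$, each satisfying Assumption 1. Call the sequence *interior* if
$$\lim_{\eta\to0}\ \limsup_{m\to\infty}\ \max_i\mu^i_m(B_\eta)=0.$$
This holds, for example, if each individual becomes certain of a strictly positive distribution in each state. Say that *learning justifies a common prior* along the sequence if
$$\lim_{m\to\infty}\limsup_{n\to\infty}\Delta^{(m)}_{N,n}=0\qquad\text{for every }N.$$
Theorem 2 has the following immediate consequence.

**Corollary 1** *Along an interior sequence, learning justifies a common prior if and only if $\delta_m\to0$.*

For public signals, ACY's tail conditions determine whether $\delta_m\to0$ in the families they study. The next two examples show what private signals add. In both there is one state, each of two individuals sees her own source with values in $\{-1,1\}$, Nature sees nothing, and
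$$p(x_1,x_2)=\tfrac14(1+\alpha_1x_1+\alpha_2x_2+\omega x_1x_2).$$

**Example 1** *(Disagreement about dependence)* Individual $i$ is certain that $\alpha_1=\alpha_2=0$ and $\omega=\omega^i\in[-1/2,1/2]$. If $\omega^1\ne\omega^2$, the priors over infinite histories are mutually singular. Nevertheless $\delta=|\omega^1-\omega^2|/2$, and for every $n$,
$$\Delta_{N,n}\le K|\omega^1-\omega^2|\log(2N).$$

**Example 2** *(Disagreement about frequencies)* Both are certain that $\omega=0$ and $\alpha_1,\alpha_2\in\{-\varepsilon,\varepsilon\}$, where $0<\varepsilon<1/4$. Both regard each sign of each $\alpha_j$ as equally likely. Individual 1 gives probability $3/4$ to equal signs, and individual 2 gives it probability $1/4$. The priors are mutually absolutely continuous and converge weakly to the same point as $\varepsilon\to0$. Nevertheless $\delta=1/2$ for every $\varepsilon$, so the long-run inconsistency stays bounded away from zero.

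Absolute continuity of the priors is therefore neither necessary nor sufficient for learning to justify a common prior.

## 3 Generalizations

The proofs for this section are in the Appendix.

### 3.1 Payoffs That Do Not Depend on Frequencies

Part 2 of Theorem 2 lets Nature's move depend on $\rho$. For the usual structure of public and private signals, we can also characterize the case in which this is not allowed.

Let $\Delta^\circ_{N,n}$ be the inconsistency over games in which Nature's moves depend only on $(\theta,s_0^n)$. A *product bet* has the form
$$\mathbf 1\{\theta=\theta^*\}\,g(q)\prod_{l=0}^kb_l(\rho_l),$$
where $g$ is 1-Lipschitz, each $b_l$ is Borel, and all take values in $[0,1]$. Define $d^\circ$ like $d$, using only product bets, and let $\delta^\circ=\max_{i,j}d^\circ(\mu^i,\mu^{ij})$.

**Theorem 3** *Suppose that each source is seen either by all parties or by exactly one. Along an interior sequence,*
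$$\lim_{m\to\infty}\limsup_{n\to\infty}\Delta^{\circ(m)}_{N,n}=0\quad\text{for every }N$$
*if and only if $\delta_m^\circ\to0$.*

It is thus enough to check events in which each party responds to its own long-run frequency, weighted by a Lipschitz function of $p$. In Example 2, the event that both $\alpha_j$ are positive is of this kind.

### 3.2 Doubts about Which Signals Are Possible

So far, individuals have been certain about who sees what, and have given every profile of source signals positive probability. We now let them be almost, but not quite, certain that some profiles are impossible.

Let there be one state, and give each party $l$ a single source $X_l$ that nobody else sees. Fix $p^*\in\Delta(X)$ with strictly positive marginals but possibly with zero entries. A *sequence of doubts about $p^*$* is a sequence of prior profiles satisfying Assumption 1, concentrated on distributions with the same marginals as $p^*$, in which every prior converges weakly to the point mass at $p^*$.

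**Definition 3** *A* checksum *for $p^*$ consists of an integer $D\ge2$ and functions $\sigma_l:X_l\to\mathbb Z/D\mathbb Z$, not all constant, such that $\sum_l\sigma_l(x_l)=0$ whenever $p^*(x)>0$.*

**Theorem 4** *In this environment:*

1. *If $p^*$ has no checksum, then $\sup_n\Delta^{(m)}_{N,n}\to0$ for every $N$ and every sequence of doubts about $p^*$.*

2. *If $p^*$ has a checksum, there are a fixed $N$ and a sequence of doubts about $p^*$ such that $\liminf_{n\to\infty}\Delta_{N,n}^{(m)}\ge1/5$ for all large $m$.*

With two nontrivial sources, a checksum exists exactly when the parties can both compute the same nonconstant function of their signals. In other words, some information is public. With three sources, a checksum can exist even when the signals are pairwise independent, as with three bits whose sum is even.

A source that several parties read also creates a checksum. Theorem 1 shows that this is harmless as long as everyone is certain that the readings coincide.

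## 4 Applications

### 4.1 Speculative Trade

A *trading game* assigns transfers $t_j\in[-1,1]$ with $\sum_jt_j=0$ to each terminal node. Each individual is risk neutral and has a strategy that guarantees her a transfer of zero. Under a common prior, nobody expects to gain.

**Proposition 1** *In every equilibrium of a trading game with at most $N$ terminal nodes, $\mathbb E^i[t_i]\le2(k-1)\Delta_{N,n}$ for each $i$.*

**Proof.** Normalize payoffs to $(1+t_j)/2$. Each $j\neq i$ can opt out, so $\mathbb E^i[t_j]\ge-2\Delta_{N,n}$. The transfers sum to zero. ■

Consider Example 1 with $\varepsilon=|\omega^1-\omega^2|>0$. If an arbiter could inspect both histories, the traders could bet on the empirical correlation, and for large $n$ each would be nearly sure of winning. Without such an arbiter, an expected gain bounded away from zero requires $\log N$ to be at least of order $1/\varepsilon$. No amount of private data relaxes this requirement.

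### 4.2 Divergence of Opinions

ACY show that common observations can drive opinions apart. The next result gives conditions under which neither observations nor conversation can do so by much.

Fix an event $A$ determined by $(\theta,\rho,s_0^n)$. Fix also any strategy profile in a game with at most $N$ terminal nodes, and let the terminal node be observed. Let $\phi^i$ and $\phi^j$ be the posterior probabilities of $A$ under the two priors, given that node and $s_j^n$.

**Proposition 2** $\ \mathbb E^i|\phi^i-\phi^j|\le4D_N(\mu^i,\mu^j)$.

**Proof.** Let $B=\{\phi^i>\phi^j\}$. Then
$$\mathbb E^i[(\phi^i-\phi^j)\mathbf 1_B]=\mathbb E^i[\mathbf 1_A\mathbf 1_B]-\mathbb E^i[\phi^j\mathbf 1_B].$$
The expression on the right is zero when computed under $\mathbb P^j$. After averaging over terminal nodes, each of its two terms is the expectation of an $N$-test. It is therefore at most $2D_N(\mu^i,\mu^j)$. The same argument applies to the complement of $B$. ■

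For example, suppose each period brings a new unobserved fact and a public report about it. Two individuals are each certain of a joint distribution that is bounded away from zero. They agree on the base rate of the facts and the frequency of the reports, but differ by $\varepsilon$ about how the two are related. By Theorem 1, their expected disagreement on any question about the first $n$ facts is $O(\varepsilon)$, uniformly in $n$ and in the question.

## 5 Concluding Remarks

With private signals, experience can make priors mutually singular without making them strategically different. When all signal profiles are possible, what matters is whether individuals agree about the state and about each other's long-run frequencies. Disagreement about the remaining dependence affects a game of fixed size only in proportion to its magnitude. When individuals also doubt which profiles are possible, checksums are the only further source of fragility in the environment of Section 3.2.

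These results concern finite signal sets, games of fixed size and approximate ex ante equilibrium. They do not address equilibrium selection.

Two questions remain open here. The first is whether $\log N$ can be replaced by $\sqrt{\log N}$ for overlapping views. The second is whether a version of Theorem 1 holds for every commonly known set of possible signal profiles. We have proved it only for the sets generated by overlapping sources.

## 6 Appendix: Omitted Proofs

**Proof of Theorem 3.** Combine the public sources into one, and likewise each party's private sources. Some of these may be trivial.

**(Sufficiency)** Inequality (4) holds with $D_N$ restricted to tests that do not depend on $\rho$. Each such test is a sum of $N$ products. It therefore suffices to show that $F(\theta,p)=\mathbb E_pH$ has nearly the same expectation under $\mu=\mu_m^i$ and $\nu=\mu_m^{ij}$, uniformly over $n$ and over such 1-tests $H$.

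Fix $\eta>0$ and $0<\zeta\le\eta/(4k+10)$. Choose finitely many $w\notin B_\eta$ and nonnegative Lipschitz functions $\pi_w$, each supported within distance $\zeta$ of $w$. Choose them so that $\sum_w\pi_w\le1$ everywhere, with equality outside $B_\eta$.

For $p$ within distance $\zeta$ of $w$, generate each period's signals in three steps.

1. Draw a profile from $w$.
2. Use a maximal coupling to change the public signal so that it has its distribution under $p$. Call the resulting joint distribution $w'$. Then $\|w'-p\|\le2\zeta$.
3. For each party $l$, use a maximal coupling, conditional on the new public signal, to change its private signal so that its view has distribution $\rho_l(p)$. Each such change has probability at most $2\zeta$.

The resulting distribution $q$ satisfies $\rho(q)=\rho(p)$ and $\|q-p\|\le(2k+4)\zeta$. Both $p$ and $q$ lie outside $B_{\eta/2}$. By Theorem 1,
$$|F(\theta,p)-F(\theta,q)|\le K(2k+4)\zeta/\eta.$$

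Let $\xi$ collect the draws from $w$ and the uniform variables that drive the couplings in all $n$ periods. Its distribution does not depend on $p$. Party $l$'s corrected history is a Borel function of $\xi$ and $\rho_l$ alone. Hence
$$F(\theta,q)=\mathbb E_\xi\prod_l b_l^w(\xi,\theta,\rho_l),\qquad 0\le b_l^w\le1.$$
Multiplying by $\pi_w(p)$ and summing over $w$ gives an approximation to $F$ outside $B_\eta$. This approximation is an average of linear combinations of product bets, with total weight at most a constant $C(\eta,\zeta)$ that does not depend on $n$ or $H$. Thus
$$|\mathbb E^\mu H-\mathbb E^\nu H|\le C(\eta,\zeta)\,d^\circ(\mu,\nu)+2K(2k+4)\zeta/\eta+\mu(B_\eta)+\nu(B_\eta).$$
Inequality (3) holds with $|\Theta|d^\circ$ in place of $d$. Let $m\to\infty$, then $\zeta\to0$, and then $\eta\to0$.

**(Necessity)** Suppose $\delta^\circ>\delta_0$, and follow the proof of Part 2 of Theorem 2 with a product bet. We obtain
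$$H=\mathbf 1\{\theta=\theta^*\}\,g(\hat p(x^*))\,\mathbf 1\{(s_1,\dots,s_T)=x^*\}\prod_lb_l(\rho_l)$$
with $|\mathbb E^iH-\mathbb E^{ij}H|>\kappa$.

Replace each $b_l(\rho_l)$ by its conditional expectation given $s_l^n$ under the equal mixture of $\mu^i$ and $\mu^{ij}$. Call the result $H_n$. By martingale convergence, $H_n\to H$ in $L^1$ under both priors. Also, $H_n$ is a 1-test that does not depend on $\rho$.

Let each party other than $j$ say yes with probability equal to its factor in $H_n$, and use $j$'s factor in place of $\mathbf 1_E$ in (5). The same game then gives $\Delta^\circ_{N,n}\ge\kappa^2/2$ for $N=2^{k+2}$ and all large $n$. ■

**Proof of Theorem 4.** For a function $f$ on $X_l^n$, let $T_af(x)$ be its expected value after each coordinate of $x$ is kept with probability $a$ and otherwise redrawn from $p_l^*$. Define
$$\operatorname{Stab}_a(f)=\mathbb E[f\,T_af],$$
with coordinates i.i.d. from $p^*_l$. This quantity is nonnegative for $a\in[0,1]$. We use the following result.

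**Theorem A** (Bhangale, Khot, Liu and Minzer, 2024, Theorem 1) *Suppose there is no Abelian group $\mathcal G$ with maps $\sigma_l:X_l\to\mathcal G$, not all constant, whose sum is zero on the support of $p^*$. Then for every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for all sufficiently large $n$. If $|f_l|\le1$ and $|\mathbb E_{p^*}\prod_lf_l|\ge\varepsilon$, then $\operatorname{Stab}_{1-\kappa}(f_l)\ge\kappa$ for every $l$.*

Adding unused coordinates removes the restriction on $n$. The hypothesis is equivalent to the absence of a checksum. Indeed, we may take $\mathcal G$ to be finitely generated, and homomorphisms to finite cyclic groups then separate its elements.

**(Proof of Part 1)** Fix $\varepsilon>0$, and let $\kappa\in(0,1)$ be given by Theorem A for $\varepsilon/2$. Let $p$ have the same marginals as $p^*$ and be close enough to it that $p\ge p^*/2$. Write $p=(p^*+q)/2$, where $q$ is a distribution with these same marginals.

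Suppose that $|g_l|\le1$ and $|\mathbb E_p\prod_lg_l|>\varepsilon$. Condition on the set of periods drawn from $q$ and on the signals in those periods. With probability at least $\varepsilon/2$, the restricted functions have correlation at least $\varepsilon/2$ in absolute value under $p^*$. In that event each restricted function has $\operatorname{Stab}_{1-\kappa}\ge\kappa$.

Since $q$ has the same marginals as $p^*$, the average of this stability over restrictions is $\operatorname{Stab}_{1-\kappa/2}(g_l)$. Therefore
$$\operatorname{Stab}_{1-\kappa/2}(g_l)\ge\varepsilon\kappa/2\qquad\text{for every }l.\tag{6}$$

Now let each $f_l$ have values in $[0,1]$. The operators $T_a$ share an orthogonal eigenspace decomposition, with eigenvalues $a^v$ for $v=0,\dots,n$. Consequently,
$$\operatorname{Stab}_{1-\kappa/2}(f_l-T_{1-\gamma}f_l)\le\gamma^2\sup_{v\ge0}v^2(1-\kappa/2)^v.$$
Choose $\gamma\in(0,1)$ so that the right side is less than $\varepsilon\kappa/2$. By (6), replacing one factor $f_l$ by $T_{1-\gamma}f_l$ changes the expectation of the product by at most $\varepsilon$. Replacing all of them gives
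$$\Big|\mathbb E_p\prod_lf_l-\mathbb E_{p^\gamma}\prod_lf_l\Big|\le(k+1)\varepsilon.$$
Here $p^\gamma$ is obtained from $p$ by redrawing each party's signal from its marginal, independently, with probability $\gamma$. The same inequality holds for $p^*$.

The distributions $p^\gamma$ and $(p^*)^\gamma$ have the same marginals and are at distance at most $\|p-p^*\|$. Both are bounded below by $\eta=\gamma^{k+1}\min_x\prod_lp^*_l(x_l)>0$. Theorem 1 now yields, for every $n$,
$$\Big|\mathbb E_p\prod_lf_l-\mathbb E_{p^*}\prod_lf_l\Big|\le2(k+1)\varepsilon+\frac K\eta\|p-p^*\|.$$

Since $\varepsilon$ is arbitrary, the left side tends to zero as $p\to p^*$, uniformly in $n$ and in the functions $f_l$. Hence $D_N(\mu^i_m,\mu^j_m)\to0$ for each $N$. All priors agree on $\rho$, so (4) gives
$$\sup_n\Delta^{(m)}_{N,n}\le2\max_{i,j}D_N(\mu_m^i,\mu_m^j)\to0.$$

**(Proof of Part 2)** Let $(\sigma_l)$ be a checksum modulo $D$, and write $\mathbf e(y)=\exp(2\pi\mathrm iy/D)$. At least two of the $\sigma_l$ are nonconstant, because the marginals are strictly positive. Hence
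$$\beta=\prod_{l\ne2}\mathbb E_{p_l^*}\,\mathbf e(\sigma_l)$$
satisfies $|\beta|<1$.

Put $p^{(\varepsilon)}=(1-\varepsilon)p^*+\varepsilon\bigotimes_lp_l^*$, and take $\varepsilon=1/m$. Let individual 2 be certain of $p^{(\varepsilon)}$, and let all other individuals be certain of $p^{(\varepsilon^2)}$. This is a sequence of doubts about $p^*$. Set $T=\lceil\varepsilon^{-3/2}\rceil$ and take any $n\ge T$.

In the game, all parties simultaneously announce elements of $\mathbb Z/D\mathbb Z$, with sum $Y$. Individual 2 also accepts or declines. Accepting pays her $(1+\operatorname{Re}\mathbf e(Y))/2$, and declining pays $3/4$. The other individuals have constant payoffs. The number of terminal nodes is $N=2D^{k+1}$.

Let each party announce the sum of $\sigma_l$ over its first $T$ signals, and let individual 2 decline. Under her prior, conditional on her signal $x_2$ in one period,
$$\mathbb E^2\Big[\mathbf e\Big(\sum_{l\ne2}\sigma_l\Big)\,\Big|\,x_2\Big]=(1-\varepsilon)\,\mathbf e(-\sigma_2(x_2))+\varepsilon\beta.$$
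This has modulus at most $1-\varepsilon(1-|\beta|)$. So after any history and with any announcement, accepting gives her at most
$$\tfrac12+\tfrac12\big(1-\varepsilon(1-|\beta|)\big)^T,$$
which is below $3/4$ for small $\varepsilon$. The profile is therefore an equilibrium.

Under individual 1's prior, $Y=0$ with probability at least $1-T\varepsilon^2$. By accepting, individual 2 would then gain at least $1/4-T\varepsilon^2$. This exceeds $1/5$ for small $\varepsilon$. ■
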